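# Testing for Hidden Confounding with Two Observed Variables: A Sharp Entropy Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to decide, from the joint distribution of a categorical treatment $X$ and outcome $Y$ alone, whether they have a hidden common cause $Z$. We use one statistic: the covariance between the probability of a treatment level and the probability that two outcomes at that level agree. If there is no confounding and the outcome distributions are exchangeable across levels, the statistic vanishes as the number of levels grows. We prove that confounding keeps it away from zero for *every* choice of mechanisms, provided only that the distribution of $Z$ is a Dirichlet draw. For distributions that are spread over their alphabets, this detects all confounding of constant strength when the expected entropy of $Z$ is below $\frac16H(X)$ by a large constant. We also prove that no test can improve the factor $\frac16$. We give two applications. First, we distinguish a hidden mediator from a hidden confounder, and direct causation from confounded causation, neither of which common entropy can do. Second, we obtain a confidence bound on confounding bias that can shrink to zero while the confounder entropy is held fixed. For bounded entropy and a bounded outcome alphabet, the test needs a constant number of samples per level.

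## 1 Introduction

An observed association between a treatment and an outcome predicts the result of an intervention when the two have no hidden common cause. This condition cannot be checked without assumptions, because any joint distribution of $X$ and $Y$ can be produced with or without confounding [19]. It is therefore important to know how little must be assumed for confounding to become visible.

Existing approaches fall into three groups. The first restricts the mechanisms, for example to linear maps with randomly oriented coefficients [10, 20]. The second uses data from several environments [14, 15]. The third assumes that the hidden variable is simple, in that it has few states or low entropy [12, 16]. The third is natural for categorical data, where labels carry no arithmetic.

Kocaoglu et al. [16] develop this approach through *common entropy* [17], the least entropy of a variable given which $X$ and $Y$ are independent. They consider the four graphs of Figure 1. Common entropy is small when a simple hidden variable separates $X$ from $Y$, so it distinguishes the two rows of the figure. It does not distinguish the columns. For this reason [16] excludes low-entropy mediators by assumption and does not separate the triangle graph from the direct graph. Yet it is the column that tells us whether $p(y|x)$ can be read as a causal effect.

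| | No hidden common cause | Hidden common cause |
|---|---|---|
| **A hidden variable separates $X,Y$** | Mediator graph: $X\to M\to Y$ | Latent graph: $X\leftarrow Z\to Y$ |
| **$X,Y$ are adjacent** | Direct graph: $X\to Y$ | Triangle graph: $X\leftarrow Z\to Y$, $X\to Y$ |

*Figure 1: The four graphs of [16]. Only $X$ and $Y$ are observed.*

In this work we separate the columns. Under confounding, the units that receive level $x$ form a mixture of hidden strata. The same mixture determines how frequent $x$ is and how dispersed its outcomes are, so one expects frequency and dispersion to be related. Liu and Chan [18] used a related idea as a heuristic for causal direction. The difficulty is that the mechanisms have a large number of free parameters, which could be tuned to cancel any such relation. We show that for one particular statistic no tuning works, except on a small set of confounder distributions.

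Our contributions are as follows:

- In Section 2, we introduce the *collision covariance* and a test based on it. We prove that the fourth derivative of this statistic, along any line of joint distributions, is minus a sum of squares.
- In Section 3, we prove that the test detects confounding for arbitrary mechanisms, as long as the confounder has at most one sixth of the entropy of the treatment. We prove that the factor $\frac16$ is optimal among all tests.
- In Section 4, we remove the mediator assumption of [16] in this entropy range and identify all four graphs. We also bound the confounding bias by an observable quantity.
- In Section 5, we give a version of the test that controls its error from finitely many samples.

Related work and all proofs are in the Appendix.

**Notation:** $X,Y,Z$ take values in $[m],[n],[k]$, with $m,n,k\ge2$, and every level of $X$ has positive probability. We write $p_x=p(x)$, and $r_x=p(Y|x)\in\mathbb R^n$. In the triangle graph we write $q_z=p(z)$, $A_z=p(X|z)$, $R_{xz}=p(Y|x,z)$ and $w_{xz}=p(z|x)$. We call $A$ and $R$ the *mechanisms*. The latent graph is the special case in which $R_{xz}$ does not depend on $x$. Entropies are in nats, and $H_r$ is the Rényi entropy of order $r$. The symbols $\mathbb P$ and $\mathbb E$ refer to the random choice of a model and, where relevant, of a sample. The letter $C$ denotes constants that may change from line to line.

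## 2 Collision Covariance

Let $h_x=\|r_x\|_2^2=e^{-H_2(Y|X=x)}$. This is the probability that two independent outcomes at level $x$ are equal.

**Definition 1.** The *collision covariance* of $p(x,y)$ is the covariance of $p_X$ and $h_X$ for $X\sim p$:
$$T=\sum_xp_x^2h_x-\Big(\sum_xp_x^2\Big)\Big(\sum_xp_xh_x\Big)=\sum_xd_xh_x,\qquad d_x:=p_x\Big(p_x-\sum_{x'}p_{x'}^2\Big).\tag{1}$$

For fixed mechanisms, the table $P=[p(x,y)]$ is a linear function of $p(Z)$. We therefore study $T$ along lines of tables.

**Theorem 1.** *Let $D$ be an $m\times n$ matrix whose entries sum to zero, and let $D_x$ be its row $x$. Put*
$$\lambda_x=\frac1{p_x}\sum_yD_{xy},\qquad v_x=\frac{D_x}{p_x}-\lambda_xr_x .$$
*Wherever $P+tD$ has positive row sums,*
$$\frac{d^4}{dt^4}\,T(P+tD)=-24\sum_{x,x'}\frac{p_x\,p_{x'}^2\,\|v_x\|_2^2\,(\lambda_x-\lambda_{x'})^2}{(1+t\lambda_x)^5}.\tag{2}$$

Here $\lambda_x$ is the relative velocity of $p(x)$, and $v_x$ is the velocity of $p(Y|x)$. So (2) is zero exactly when the line leaves the marginal or the conditional unchanged. Changing the distribution of a confounder moves both, and the terms of (2) cannot cancel.

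### CollisionTest: An Algorithm for Detecting Confounding

The scale of $T$ is described by the observable *flatness* parameters
$$F_X=m^3\sum_xp_x^4,\qquad F_Y=\frac{n^2}m\sum_xh_x^2,\qquad F=F_XF_Y.$$
They are at least $1$, and they are bounded when the distributions are spread over their alphabets. We always have $F_Y\le n^2$, so only $F_X$ matters for a binary outcome. Also
$$\ln m\ \ge\ H(X)\ \ge\ H_4(X)=\ln m-\tfrac13\ln F_X.\tag{3}$$

> **Algorithm 1: CollisionTest**
>
> 1. **Input:** the table $p(x,y)$ and a level $\delta\in(0,1)$.
> 2. Compute $T$ and $F$.
> 3. **Reject** the hypothesis of no confounding if $(mnT)^2>\dfrac{F}{\delta(m-1)}$. Otherwise **accept** it.

The running time is $O(mn)$. Since the direct graph can produce any table, validity needs an assumption. We use a form of the independence of cause and mechanism [2, 9, 18].

**Assumption 1.** In the absence of confounding, the rows $r_1,\dots,r_m$ are exchangeable conditionally on $p(X)$.

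Equivalently, $p(X)$ and the list of outcome distributions are arbitrary, and only the matching between them is random. The assumption holds in the mediator graph if the distributions $p(M|x)$ are exchangeable given $p(X)$ and $p(Y|M)$. It places no condition on the entropy of $M$.

**Theorem 2.** *Under Assumption 1, $\mathbb E[(mnT)^2/F]\le1/(m-1)$. Hence CollisionTest rejects with probability at most $\delta$.*

## 3 Identifying Hidden Confounding via Collision Covariance

We now turn to the triangle graph, including the latent graph. We measure the two edges out of $Z$ by
$$a=\sum_{x,z}\big|p(x,z)-p(x)p(z)\big|,\qquad b=\sum_{x,y,z}\big|p(x,y,z)-p(x,z)p(y|x)\big|.$$
Thus $a=0$ exactly when $Z$ is independent of $X$, and $b=0$ exactly when $Z$ is independent of $Y$ given $X$. We call $ab$ the *strength* of confounding.

Some genericity is needed here as well. If $p(Z)=(\frac12,\frac12)$ is known in advance, then the choice $p(X,Y|z)=P\pm D$ hides a confounder behind any positive table $P$. We randomize $p(Z)$ and nothing else.

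**Assumption 2 ($s$).** The mechanisms $p(X|z)$ and $p(Y|x,z)$ are arbitrary. Independently of them, $p(Z)$ is drawn from $\mathrm{Dir}(\alpha_1,\dots,\alpha_k)$, where $0<\alpha_z\le1$ and $1+\sum_z\alpha_z\le s$.

This is an entropy bound. For such a Dirichlet law (see Section A.1),
$$\Big|\,\mathbb E H(Z)-\ln\Big(1+\sum_z\alpha_z\Big)\Big|\le1.\tag{4}$$
So $\mathbb EH(Z)\le\theta$ gives Assumption 2 with $s=e^{\theta+1}$, however large $k$ is. The uniform distribution on the simplex has $s=k+1$. Smaller values of $\alpha_z$ are used in [16] to sample low-entropy confounders.

Our main result is a lower bound on $mn|T|$ that depends on none of the alphabet sizes.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, under Assumption 2($s$), for every $\delta\in(0,1)$,*
$$\mathbb P\left(mn\,|T|\ \ge\ c_0\,\delta^{20}\,\frac{(ab)^4}{s^3}\right)\ \ge\ 1-\delta .$$

Comparing $s^{-3}$ with the fluctuation $m^{-1/2}$ in Theorem 2 gives the power of the test.

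**Corollary 1.** *Fix $\gamma,K>0$ and a level $\delta$. There is $C=C(\gamma,K,\delta)$ such that, under Assumption 2($s$) with $\ln s\le\frac16\ln m-C$,*
$$\mathbb P\big(ab\ge\gamma,\ F\le K,\ \text{and CollisionTest accepts}\big)\le\delta .$$
*This probability tends to zero if $s^6/m\to0$.*

By (3) and (4), the condition reads $\mathbb EH(Z)\le\frac16H(X)-O(1)$. The next theorem shows that the factor $\frac16$ is a property of the problem. Define
$$\mathrm{Bias}=\sum_xp(x)\,\big\|p(Y|x)-p(Y|do(x))\big\|_1,\qquad \eta=\min_{x,z}\frac{p(x|z)}{p(x)},$$
where $p(Y|do(x))=\sum_zq_zR_{xz}$. The number $\eta$ is the usual measure of positivity, or overlap.

**Theorem 4.** *There are absolute constants $\gamma,K,C>0$ with the following property. For all $m\ge k\ge2$, there are a random direct model $\mathcal M_0$ and a random triangle model $\mathcal M_1$, both with binary $Y$, such that:*

1. *$\mathcal M_0$ satisfies Assumption 1.*
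2. *In $\mathcal M_1$, $p(Z)$ is uniform on the simplex over $[k]$ and independent of the mechanisms. Moreover $F\le K$ and $\eta\ge1/9$.*
3. *If $k\to\infty$ and $k/m\to0$, then in $\mathcal M_1$ both $\mathrm{Bias}\ge\gamma$ and $ab\ge\gamma$ hold with probability tending to one.*
4. *The laws of the table $p(x,y)$ under $\mathcal M_0$ and $\mathcal M_1$ are at total variation distance at most*
$$C\Big(\frac{\sqrt m}{k^3}+\sqrt{\frac km}\Big).$$

Consequently, for $m^{1/6}\ll k\ll m$, every test that has level $\delta$ under Assumption 1 has power at most $\delta+o(1)$ against $\mathcal M_1$. This holds even if the test sees the exact table and has unlimited computation. Together with Corollary 1, it places the threshold at $\mathbb EH(Z)=\frac16H(X)+O(1)$.

## 4 Causal Discovery and Causal Effects

We first return to Figure 1. In the *uniform generative model* (UGM) of [16], every conditional distribution in the graph is an independent uniform point of its simplex. We combine CollisionTest with the rank criterion that underlies Theorem 2 of [16].

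**Corollary 2.** *Let the model be drawn from UGM, and let $\min\{m,n\}\to\infty$. Suppose that the confounder, if present, has $k=o(\min\{m,n\}^{1/6})$ states. Each of the following rules errs with probability at most $\delta+o(1)$.*

1. *Suppose the direct, mediator and triangle graphs may point in either direction, and the mediator has any number of states. Declare the latent graph exactly when $P$ is rank deficient and CollisionTest rejects for both $(X,Y)$ and $(Y,X)$.*
2. *Suppose the graphs are oriented as in Figure 1, and the mediator has fewer than $\min\{m,n\}$ states. Choose the top row exactly when $P$ is rank deficient. Choose the right column exactly when CollisionTest rejects.*

The first rule solves the identification problem of [16] without their assumption on mediators. The second identifies all four graphs. UGM is not needed to separate the columns: Theorem 2 and Corollary 1 do that under Assumptions 1 and 2.

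Next, Theorem 3 can be read in reverse. A small value of $T$ certifies that the observed conditional is close to the causal effect.

**Corollary 3.** *There is an absolute constant $C$ such that, under Assumption 2($s$), with probability at least $1-\delta$,*
$$\sqrt\eta\cdot\mathrm{Bias}\ \le\ C\,\delta^{-5/2}\,\big(s^3\,mn|T|\big)^{1/8}.$$

Given bounds on entropy and positivity, this is a confidence set for $p(Y|do(x))$ computed from observational data. Its coverage does not use Assumption 1. If the data are in fact unconfounded and satisfy Assumption 1 with bounded $F$, then Theorem 2 shows that its radius is $O((s^6/m)^{1/16})$ in probability.

Finally, the test detects reversed causation. The graph $Y\to X$ is observationally the case $Z=Y$, in which
$$a=\sum_{x,y}|p(x,y)-p(x)p(y)|,\qquad b=2\Big(1-\sum_xp_xh_x\Big).$$
Suppose that $p(Y)$ is uniform on its simplex, $n^6\ll m$ and $F$ is bounded. Then for every mechanism $p(X|Y)$, CollisionTest rejects $X\to Y$ with high probability, unless $Y$ is nearly independent of $X$ or nearly a function of $X$.

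## 5 Testing with Finitely Many Samples

The test does not require an estimate of the whole table. Two outcomes per level are enough.

> **Algorithm 2: CollisionTest from Samples**
>
> 1. **Input:** $N>m$ independent samples of $(X,Y)$ and a level $\delta$.
> 2. Let $N_x$ count the samples at level $x$, and let $\mathcal O=\{x:N_x\ge2\}$.
> 3. Set $\hat p_x=N_x/\sum_{x'\in\mathcal O}N_{x'}$ for $x\in\mathcal O$, and $\hat p_x=0$ otherwise. Set $\hat d_x=\hat p_x(\hat p_x-\|\hat p\|_2^2)$.
> 4. For $x\in\mathcal O$, set $\hat h_x=1$ if the first two outcomes at level $x$ agree, and $\hat h_x=0$ otherwise.
> 5. Let $\hat T=\sum_{x\in\mathcal O}\hat d_x\hat h_x$. **Reject** if $|\hat T|>\|\hat d\|_2/\sqrt\delta$. Otherwise **accept**.

**Theorem 5.**

1. *Under Assumption 1, Algorithm 2 rejects with probability at most $\delta$.*
2. *For any fixed table with $F_X\le K$ and any $N\ge2m$, with probability at least $1-\delta$,*
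$$m|\hat T-T|+m\|\hat d\|_2\le C(K,\delta)\Big(\sqrt{m/N}+1/\sqrt m\Big).$$
3. *There is $C'=C'(\gamma,K,\delta)$ such that, under Assumption 2($s$) with $m\ge C'n^2s^6$ and $N\ge C'n^2s^6m$,*
$$\mathbb P\big(ab\ge\gamma,\ F_X\le K,\ \text{and Algorithm 2 accepts}\big)\le2\delta .$$

For bounded $n$, Algorithm 2 therefore reaches the optimal entropy threshold. If the entropy is also bounded, it uses $O(m)$ samples.

## 6 Conclusions

We showed that hidden confounding of a treatment with many levels can be detected from one joint distribution, for arbitrary confounding mechanisms. This is possible up to one sixth of the entropy of the treatment, and not beyond.

The results have limits. A rejection is evidence against unconfoundedness and Assumption 1 jointly. That assumption can fail, for example if treatments become common because they work reliably. We have not optimized the constants or the powers of $\delta$ and $ab$, and we report no experiments. Finally, Theorem 4 uses carefully coordinated mechanisms, so narrower classes of mechanisms may have higher thresholds.

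## A Appendix

### A.1 Background

A vector $q\sim\mathrm{Dir}(\alpha)$ can be written as $q_z=G_z/\sum_{z'}G_{z'}$, with independent $G_z\sim\mathrm{Gamma}(\alpha_z,1)$. Put $\alpha_0=\sum_z\alpha_z$. Multiplying the Beta density of $q_z$ by its argument gives
$$\mathbb E[q_zf(q_z)]=\frac{\alpha_z}{\alpha_0}\,\mathbb Ef(B_z),\qquad B_z\sim\mathrm{Beta}(\alpha_z+1,\alpha_0-\alpha_z).\tag{5}$$
Taking $f=-\ln$ gives
$$\mathbb EH(Z)=\psi(1+\alpha_0)-\sum_z\frac{\alpha_z}{\alpha_0}\psi(1+\alpha_z),$$
where $\psi$ is the digamma function. Let $\gamma_E$ be Euler's constant. Then $-\gamma_E\le\psi\le1-\gamma_E$ on $[1,2]$, and $0\le\ln u-\psi(u)\le\gamma_E$ for $u\ge1$. This proves (4).

For any probability vector $p$, Jensen's inequality gives $\sum p_x^3\ge\|p\|_2^4$ and $\sum p_x^4\ge\|p\|_2^6$. Hence the weights in (1) satisfy
$$\sum_xd_x=0,\qquad \|d\|_2^2=\sum_xp_x^4-2\|p\|_2^2\sum_xp_x^3+\|p\|_2^6\le\sum_xp_x^4.\tag{6}$$

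### A.2 Detailed Related Work

**Simple hidden variables:** The problem, the four graphs and UGM come from [16]. Janzing et al. [12] detect a hidden variable of small range between $X$ and $Y$. They rely on domain knowledge to interpret it as a confounder rather than a mediator. Finkelstein et al. [8] bound the entropy of hidden mediators, and Compton et al. [7] prove entropic identifiability of causal direction without confounders. Jiang et al. [13] bound causal effects under an entropy constraint. Their bounds need no genericity and tighten as the entropy decreases, whereas Corollary 3 can tighten with $m$ at fixed entropy. Computing common entropy itself is NP-hard [3].

**Independence of cause and mechanism:** This principle is developed in [9, 11], and its formulation through group invariance in [2]. The closest statistic to ours is that of Liu and Chan [18]. They compare distance correlations between marginals and conditionals in the two directions, assuming no confounders, and support the method by experiments. Chalupka et al. [5] train a classifier on simulated tables to detect confounding.

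The idea that confounding makes observed mechanisms dependent appears in [10, 20] for linear models with random coefficients, and in [14, 15] for multiple environments. To our knowledge, no earlier test based on a single distribution of two categorical variables has guaranteed power for arbitrary mechanisms. We know of no earlier form of identity (2) or of the threshold $\frac16$.

**Techniques:** Lemma 1 below is the classical sublevel set estimate (see [4]). Bounding fluctuations from below through a perturbation that barely changes the law follows Chatterjee [6]. Theorem 4 uses the standard method of moment matching [21].

### A.3 Proof of Theorem 1

Row $x$ of $P+tD$ equals $p_x[(1+t\lambda_x)r_x+tv_x]$, and its sum is $p_x(t)=p_x(1+t\lambda_x)$. The first term of (1) is the squared Frobenius norm of $P+tD$, which is quadratic in $t$. The two factors of the second term are
$$\sum_{x'}p_{x'}^2(1+t\lambda_{x'})^2\qquad\text{and}\qquad\sum_xp_x\Big[(1+t\lambda_x)\|r_x\|_2^2+2t\langle r_x,v_x\rangle+\frac{t^2\|v_x\|_2^2}{1+t\lambda_x}\Big].$$
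The first two terms in the bracket are affine in $t$, so they contribute a cubic polynomial to $T$. For the third, write $1+t\lambda_{x'}=(1+t\lambda_x)+t(\lambda_{x'}-\lambda_x)$. Then
$$\frac{t^2(1+t\lambda_{x'})^2}{1+t\lambda_x}=t^2(1+t\lambda_x)+2t^3(\lambda_{x'}-\lambda_x)+(\lambda_{x'}-\lambda_x)^2\frac{t^4}{1+t\lambda_x}.$$
Up to a polynomial of degree at most three, $T(P+tD)$ therefore equals
$$-\sum_{x,x'}p_xp_{x'}^2\|v_x\|_2^2(\lambda_x-\lambda_{x'})^2\frac{t^4}{1+t\lambda_x}.$$
For $\lambda\neq0$, the function $t^4/(1+t\lambda)$ differs from $\lambda^{-4}/(1+t\lambda)$ by a cubic. Its fourth derivative is thus $24/(1+t\lambda)^5$, and this formula also holds for $\lambda=0$. ∎

### A.4 Proof of Theorem 2

Condition on $p(X)$ and on the unordered list of rows. This fixes $d$ and $F$, and the assignment of rows to levels is uniform. Let $\bar h=\frac1m\sum_xh_x$. By exchangeability and (6), the conditional second moment of $T$ is
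$$\|d\|_2^2\,(\mathbb Eh_1^2-\mathbb Eh_1h_2)=\frac{\|d\|_2^2}{m-1}\sum_x(h_x-\bar h)^2\le\frac{F_X}{m^3}\cdot\frac{mF_Y}{(m-1)n^2}.$$
This is the first claim. The second follows from Markov's inequality. ∎

### A.5 Proof of Theorem 3

We move $q$ along a random line. The step is short enough that the law of $q$ barely changes. It is long enough that, by Theorem 1, $T$ cannot stay near zero along the way. We need three lemmas.

**Lemma 1.** *Let $f$ be $C^4$ on a compact interval, with $|f^{(4)}|\ge L>0$. Then $\{t:|f(t)|\le u\}$ has measure at most $8(u/L)^{1/4}$.*

*Proof.* Suppose this closed set has measure $\mu>0$. Its minimum and its quartiles give points $t_0<\dots<t_4$ of the set with consecutive gaps at least $\mu/4$. The divided difference of $f$ at these points equals $f^{(4)}(t)/24$ for some $t$. Hence
$$\frac L{24}\le\sum_{i=0}^4\frac{|f(t_i)|}{\prod_{j\ne i}|t_i-t_j|}\le u\Big(\frac4\mu\Big)^4\sum_{i=0}^4\frac1{i!(4-i)!}=\frac u{24}\Big(\frac8\mu\Big)^4.\qquad∎$$

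**Lemma 2.** *Let $\xi$ be uniform on $[-1,1]^k$, and let $Q$ be a positive semidefinite quadratic form. Then $\mathbb P(Q(\xi)<\varepsilon^4\operatorname{tr}Q)\le3\varepsilon$.*

*Proof.* Ball's theorem [1] states that every hyperplane section of the unit cube has volume at most $\sqrt2$. So for any unit vector $e$, the variable $\langle e,\xi\rangle$ has density at most $1/\sqrt2$. It follows that
$$\mathbb E|\langle e,\xi\rangle|^{-1/2}\le\int_0^{1/\sqrt2}\sqrt2\,u^{-1/2}\,du<3 .$$
We may assume $\operatorname{tr}Q=1$. Then $Q(\xi)$ is a convex combination of squares $\langle e,\xi\rangle^2$. Convexity of $u\mapsto u^{-1/4}$ gives $\mathbb E\,Q(\xi)^{-1/4}<3$. Now apply Markov's inequality. ∎

Let $q$ be as in Assumption 2($s$), and let $\xi$ be an independent uniform point of $[-1,1]^k$. For $\varepsilon\in(0,1)$ define
$$\bar\xi=\sum_zq_z\xi_z,\qquad q^\tau_z=q_z\frac{1+\tau\xi_z}{1+\tau\bar\xi},\qquad \tau_0=\frac14\Big(\frac{\varepsilon^2}s\Big)^{1/4}\le\frac14 .$$

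**Lemma 3.** *(i) For $0\le\tau\le\tau_0$, the laws of $q^\tau$ and $q$ are at total variation distance at most $\varepsilon$. (ii) $\mathbb E\sum_zq_z^{2/3}\le\frac32s^{1/3}$.*

*Proof.* (i) The vector $q^\tau$ is the normalization of $(G_z(1+\tau\xi_z))_z$, so it suffices to compare this vector with $(G_z)_z$. For $G\sim\mathrm{Gamma}(\alpha,1)$, the density of $\theta G$ relative to that of $G$ is $L_\theta(g)=\theta^{-\alpha}e^{g(1-1/\theta)}$. Integration gives, for $\theta,\theta'\in[\frac34,\frac54]$,
$$\mathbb E[L_\theta(G)L_{\theta'}(G)]=\big(1-(\theta-1)(\theta'-1)\big)^{-\alpha}.$$
Let $\xi'$ be an independent copy of $\xi$, and put $u_z=\tau^2\xi_z\xi'_z$. This variable is symmetric, so
$$\mathbb E(1-u_z)^{-1}=\mathbb E(1-u_z^2)^{-1}\le(1-\tau^4)^{-1}.$$
Since $\alpha_z\le1$, Jensen's inequality bounds the $\chi^2$ divergence between the two vectors by
$$1+\chi^2=\prod_z\mathbb E(1-u_z)^{-\alpha_z}\le(1-\tau^4)^{-s}\le e^{2s\tau^4}\le1+\varepsilon^2 .$$
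The total variation distance is at most $\sqrt{\chi^2}$.

(ii) The variable $B_z$ in (5) stochastically dominates $\mathrm{Beta}(1,s)$. Hence $\mathbb P(B_z\le u)\le1-(1-u)^s\le su$, and
$$\mathbb EB_z^{-1/3}\le\int_0^{1/s}su^{-1/3}du=\tfrac32s^{1/3}.$$
Apply (5) with $f(u)=u^{-1/3}$ and sum over $z$. ∎

We now prove the theorem. Condition on the mechanisms, so that $T$, $a$ and $b$ are functions of the confounder distribution. Quantities without an argument are evaluated at $q$. Put $\varepsilon=\delta/25$, and let $\tau$ be uniform on $[0,\tau_0]$ and independent of $(q,\xi)$.

**Step 1: the line.** With $t=\tau/(1+\tau\bar\xi)\in[0,\frac13]$, we have $q_z^\tau=q_z+t\,q_z(\xi_z-\bar\xi)$. The table at $q^\tau$ is therefore $P+tD$, where $D_x=\sum_zp(x,z)(\xi_z-\bar\xi)R_{xz}$. In the notation of Theorem 1,
$$\lambda_x=\sum_zw_{xz}\xi_z-\bar\xi,\qquad v_x=\sum_zw_{xz}\,\xi_z\,(R_{xz}-r_x).$$
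Both are linear in $\xi$. So
$$Q_1(\xi)=\min_{c\in\mathbb R}\sum_xp_x^2(\lambda_x-c)^2,\qquad Q_2(\xi)=\sum_xp_x\|v_x\|_2^2$$
are positive semidefinite quadratic forms. Since $|\lambda_x|\le2$, we have $0<1+t\lambda_x<2$ for $t\in[0,\frac13]$. Summing (2) over $x'$ first, we get on this interval
$$\Big|\frac{d^4}{dt^4}T(P+tD)\Big|\ge\frac34\,Q_1(\xi)Q_2(\xi).$$
Also $d\tau/dt=(1+\tau\bar\xi)^2\le2$. By Lemma 1, conditionally on $(q,\xi)$, with probability at least $1-16\varepsilon$,
$$|T(q^\tau)|\ge\tfrac34\,\varepsilon^4\tau_0^4\,Q_1(\xi)Q_2(\xi).\tag{7}$$
This is trivially true if the right side is zero.

**Step 2: the traces.** Write $a=\sum_za_z$ and $b=\sum_zb_z$, where
$$a_z=\sum_x|p(x,z)-q_zp_x|\le2q_z,\qquad b_z=\sum_xp(x,z)\|R_{xz}-r_x\|_1\le2q_z .$$
For any $c$, we have $|q_z-c|\le\sum_x|p(x,z)-cp_x|$. Hence $a_z\le2\sum_x|p(x,z)-cp_x|$. Let $e_z$ be a coordinate vector. The Cauchy–Schwarz inequality gives
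$$Q_1(e_z)=\min_c\sum_x\big(p(x,z)-cp_x\big)^2\ge\frac{a_z^2}{4m},\qquad Q_2(e_z)=\sum_xp_xw_{xz}^2\|R_{xz}-r_x\|_2^2\ge\frac{b_z^2}n .$$

Put $W=\sum_zq_z^{2/3}$. By Hölder's inequality,
$$a^4\le\Big(\sum_za_z^2\Big)\Big(\sum_za_z^{2/3}\Big)^3\le4W^3\sum_za_z^2,$$
and the same holds for $b$. By Lemma 3(ii), $W^3\le s/\varepsilon^3$ except with probability $\frac32\varepsilon$. Apply Lemma 2 to $Q_1$ and $Q_2$, conditionally on $q$. With probability at least $1-8\varepsilon$,
$$Q_1(\xi)\ge\frac{\varepsilon^7a^4}{16\,ms},\qquad Q_2(\xi)\ge\frac{\varepsilon^7b^4}{4\,ns}.\tag{8}$$

**Step 3: the strength at $q^\tau$.** Let $\bar u$ be the mean of vectors $u_z$ under nonnegative weights $\mu_z$. For any vector $u$, the triangle inequality gives
$$\sum_z\mu_z\|u_z-\bar u\|_1\le2\sum_z\mu_z\|u_z-u\|_1 .$$
Since $q^\tau\le2q$ coordinatewise, it follows that
$$a(q^\tau)\le2\sum_zq_z^\tau\|A_z-p(X)\|_1\le4a,\qquad b(q^\tau)\le2\sum_{x,z}q_z^\tau\,p(x|z)\|R_{xz}-r_x\|_1\le4b.\tag{9}$$

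**Step 4: conclusion.** Combine (7), (8) and (9) with $\tau_0^4=\varepsilon^2/(256s)$. For an absolute constant $c>0$, with probability at least $1-24\varepsilon$,
$$mn\,|T(q^\tau)|\ge c\,\varepsilon^{20}\,\frac{\big(a(q^\tau)\,b(q^\tau)\big)^4}{s^3}.$$
This event depends only on $q^\tau$. By Lemma 3(i), the same inequality holds for $q$ with probability at least $1-25\varepsilon=1-\delta$. ∎

### A.6 Proof of Theorem 4

We build a confounded model in which each pair $(\ln p(x),\,p(Y{=}1|x))$ is, up to normalization, a small random shift of a pair with independent coordinates. The mixed moments of the shift factorize up to an error of order $k^{-3}$. All constants in this proof are absolute.

**The model $\mathcal M_1$.** Define
$$g(\ell,\pi)=(1-\ell^2)_+\,\big(1-16(\pi-\tfrac12)^2\big)_+ .$$
Let $\phi$ be the probability density proportional to $g^{12}$. It is a product density on $[-1,1]\times[\frac14,\frac34]$. For each level $x$, draw the following variables, all independently:

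- a pair $(\ell^0_x,\pi^0_x)$ with density $\phi$;
- a fair bit $J_x\in\{0,1\}$ and a fair sign $\zeta_x$;
- fair signs $\sigma_{xz}$ and $\omega_{xz}$ for each $z\in[k]$.

Put $u_{xz}=\sigma_{xz}(1+\omega_{xz})/4\in\{0,\pm\frac12\}$ and $E_x=\exp(\ell_x^0+2J_x/k)\in[e^{-1},e^2]$. The mechanisms are
$$p(x|z)=\frac{E_x(1+u_{xz})}{C_z},\qquad C_z=\sum_xE_x(1+u_{xz}),$$
$$p(Y{=}1|x,z)=\pi_x^0+\frac{\zeta_x}8\Big[J_x\frac{\omega_{xz}}{1+u_{xz}}+\frac{1-J_x}{\sqrt k}\Big].$$
The bracket has absolute value at most $2$, so the last expression lies in $[0,1]$. Draw $q$ uniformly from the simplex, independently of the mechanisms.

We have $p(x|z)\ge p(x|z')/9$ for all $z,z'$, and $1/(3e^3m)\le p(x|z)\le3e^3/m$. Also $F_Y\le4$. This proves item 2.

Let $\tilde q$ be the normalization of $(q_z/C_z)_z$, and define
$$\Lambda_x=\sum_z\tilde q_zu_{xz},\qquad\Omega_x=\sum_z\tilde q_z\omega_{xz},$$
$$U_x=\ln(1+\Lambda_x)+\frac{2J_x}k,\qquad V_x=\frac{\zeta_x}8\Big[J_x\frac{\Omega_x}{1+\Lambda_x}+\frac{1-J_x}{\sqrt k}\Big].$$
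Since $p(x,z)\propto\tilde q_zE_x(1+u_{xz})$, the observed table is given by
$$p(x)\propto e^{\ell_x^0+U_x},\qquad p(Y{=}1|x)=\pi_x^0+V_x.\tag{10}$$

**Step 1: decoupling $\tilde q$ from the levels.** Given the level variables, $\tilde q$ is the normalization of independent exponential variables with rates $\theta_z=C_z/\sum_xE_x\in[\frac12,\frac32]$. The $u_{xz}$ are independent and centered, so $\mathbb E(\theta_z-1)^2\le C/m$. Moreover
$$\mathrm{KL}\big(\mathrm{Exp}(1)\,\|\,\mathrm{Exp}(\theta_z)\big)=\theta_z-1-\ln\theta_z\le2(\theta_z-1)^2.$$
Now replace $\tilde q$ by a uniform point of the simplex that is independent of the level variables. By Pinsker's inequality, this changes their joint law by at most $C\sqrt{k/m}$ in total variation. We make this replacement in Steps 2 to 4. Given $\tilde q$, the levels are then independent and identically distributed.

**Step 2: mixed moments.** Fix $\tilde q$ and drop the index $x$. Put
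$$\rho=\|\tilde q\|_2^2\ge1/k,\qquad\Delta=\rho^3+(\rho-2/k)^2 .$$
We claim that
$$\mathbb E(|U|+|V|)^{12}\le C\Delta^2,\qquad|\operatorname{Cov}(U^i,V^j)|\le C\Delta\quad\text{for }i+j\le5.\tag{11}$$

Both $\Lambda$ and $\Omega$ are weighted sums of independent, bounded, centered variables. Their absolute moments of order $l\le12$ are therefore $O(\rho^{l/2})$. Since $|\Lambda|\le\frac12$, this gives the first bound in (11).

Flipping all the signs $\sigma_z$ shows that $(\Lambda,\Omega)$ and $(-\Lambda,\Omega)$ have the same law. From $\mathbb Eu_z^2=\frac18$, $\mathbb Eu_z\omega_z=0$ and $\omega_z^2=1$, we get
$$\mathbb E\Lambda^2=\rho/8,\qquad\mathbb E\Omega^2=\rho,\qquad\mathbb E\Lambda^2\Omega^2=\rho^2/8.\tag{12}$$

For odd $j$, the covariance in (11) vanishes because of the sign $\zeta$. The remaining cases are $(i,j)=(1,2),(2,2),(3,2),(1,4)$.

Given $J$, both $U$ and $V^2$ are smooth functions of $(\Lambda,\Omega,k^{-1/2})$ on $[-\frac12,\frac12]\times[-1,1]^2$, and they are even in each of the last two arguments. Expand $U^i$, $V^j$ and $U^iV^j$ at the origin through degree five. The remainders have mean $O(\rho^3)$. A monomial of odd degree contains an odd power of $\Lambda$, so it has mean zero. A monomial of degree $2l$ has mean $O(\rho^l)$. Up to $O(\rho^3)$, only terms of total degree four contribute to the four covariances.

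The expansions begin with $U=\Lambda+U^{(2)}+\cdots$ and $64V^2=V^{(2)}+V^{(3)}+\cdots$, where
$$U^{(2)}=\frac{2J}k-\frac{\Lambda^2}2,\qquad V^{(2)}=J\Omega^2+\frac{1-J}k,\qquad V^{(3)}=-2J\Lambda\Omega^2 .$$
For $(3,2)$ and $(1,4)$ there are no terms of degree four. For $(2,2)$ the contribution is a multiple of $\operatorname{Cov}(\Lambda^2,V^{(2)})$, which is zero by (12). For $(1,2)$,
$$\begin{aligned}64\operatorname{Cov}(U,V^2)&=\mathbb E[\Lambda V^{(3)}]+\operatorname{Cov}(U^{(2)},V^{(2)})+O(\rho^3)\\&=-\frac{\rho^2}8+\frac1{2k}\Big(\rho-\frac1k\Big)+O(\rho^3)\\&=-\frac18\Big(\rho-\frac2k\Big)^2+O(\rho^3).\end{aligned}$$
This proves (11).

**Step 3: from moments to densities.** Let $V'$ be an independent copy of $V$, and put $S=(U,V)$ and $S'=(U,V')$. For $y\in\mathbb R^2$, define
$$f(y)=\mathbb E\phi(y-S),\qquad f_0(y)=\mathbb E\phi(y-S').$$
Then $f$ is the density of $(\ell^0+U,\pi^0+V)$, and $f_0$ is the product of its marginals.

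Put $\beta=\Delta^{1/6}$. By (11), the mixed moments of $S$ and $S'$ of order at most five differ by $O(\beta^6)$. Their twelfth absolute moments are $O(\beta^{12})$.

The density $\phi$ is $C^6$, its partial derivatives of order at most six are bounded by $Cg^6$, and $g$ is Lipschitz. The Taylor remainder of $\phi(y-S)$ after degree five is therefore at most $C|S|^6(g(y)+|S|)^6$, and likewise for $S'$. Hence
$$|f(y)-f_0(y)|\le C\big(\beta^6g(y)^6+\beta^{12}\big).$$

Fix a large constant $C_1$. If $g(y)\ge C_1\beta$, Markov's inequality shows that $g(y-S)\ge g(y)/2$ with probability at least $\frac12$. Then $f(y)\ge g(y)^{12}/C$, and
$$(\sqrt f-\sqrt{f_0})^2\le(f-f_0)^2/f\le C\beta^{12}.$$
If $g(y)<C_1\beta$, then $(\sqrt f-\sqrt{f_0})^2\le|f-f_0|\le C\beta^{12}$. Both densities vanish outside a fixed bounded set. So
$$\int(\sqrt f-\sqrt{f_0})^2\le C\Delta^2.\tag{13}$$

**Step 4: the model $\mathcal M_0$.** Draw $\tilde q$ uniformly from the simplex. Then draw $m$ independent pairs $(\ell_x,\pi_x)$ from the corresponding density $f_0$. Use the direct graph with $p(x)\propto e^{\ell_x}$ and $p(Y{=}1|x)=\pi_x$. Given $\tilde q$ and $p(X)$, the rows are independent and identically distributed. This proves item 1.

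The squared Hellinger distance is subadditive over products. By (10) and (13), the laws of the two tables given $\tilde q$ are therefore within $C\sqrt m\,\Delta$ in total variation. The moments of the uniform distribution on the simplex give
$$\mathbb E\rho=\frac2{k+1},\qquad\operatorname{Var}\rho=\frac{4(k-1)}{(k+1)^2(k+2)(k+3)},\qquad\mathbb E\rho^3\le\mathbb E\sum_z\tilde q_z^4\le\frac{24}{k^3}.$$
Thus $\mathbb E\Delta\le C/k^3$. Adding the error from Step 1 proves item 4.

**Step 5: the bias.** We return to $\mathcal M_1$ itself. Put $\Xi_x=\sum_zq_z\omega_{xz}/(1+u_{xz})$. When $J_x=1$,
$$8\,\big|p(Y{=}1|do(x))-p(Y{=}1|x)\big|\ge\Xi_x-2|\Omega_x| .$$
Each ratio $\omega_{xz}/(1+u_{xz})$ has mean $\frac14(2+\frac23)-\frac12=\frac16$, and $q$ is independent of these ratios. Hence $\mathbb E(\Xi_x-\frac16)^2\le C/k$. By Step 1 and $|\Omega_x|\le1$, we also have $\mathbb E\Omega_x^2\le2/k+C\sqrt{k/m}$.

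Let $k\to\infty$ and $k/m\to0$. The expected fraction of levels with $\Xi_x-2|\Omega_x|<\frac18$ then tends to zero. So, with probability tending to one, at least $m/3$ levels have a gap of at least $1/64$. Each level has probability at least $1/(3e^3m)$, so $\mathrm{Bias}$ is bounded below by a constant. Inequality (14) below gives $ab\ge\mathrm{Bias}^2/9$. This proves item 3. ∎

### A.7 Proofs of Corollaries 1, 2 and 3

**Corollary 1.** Apply Theorem 3 with failure probability $\delta'$. On its event, $ab\ge\gamma$ implies $(mnT)^2\ge c_0^2\delta'^{\,40}\gamma^8/s^6$. This exceeds $K/(\delta(m-1))$ once $m/s^6$ is large enough. Take $\delta'=\delta$ for the first claim, and let $\delta'$ tend to zero slowly for the second. ∎

**Corollary 2.** The direct and triangle graphs can produce every table. So a maximal minor of $P$ is a nonzero polynomial in their parameters, and $P$ has full rank almost surely, as in [16]. In the latent and mediator graphs, the rank is at most the number of hidden states. Under UGM, the direct and mediator graphs satisfy Assumption 1 in their causal direction.

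It remains to show that CollisionTest rejects with probability tending to one in the latent and triangle graphs. For the latent graph, the order $(Y,X)$ then follows by symmetry. By Corollary 1, it suffices to show that $F$, $1/a$ and $1/b$ are bounded in probability.

A uniform point $\mu$ of the simplex in $\mathbb R^l$ satisfies $\mathbb E\sum_i\mu_i^4\le24/l^3$, and hence $\mathbb E\|\mu\|_2^4\le24/l^2$. By convexity, $\mathbb EF_X\le24$ and $\mathbb EF_Y\le24$. So $F$ is bounded in probability.

Call a family of positive random variables *nondegenerate* if their reciprocals are uniformly bounded in probability. Let $\mu'$ be an independent copy of $\mu$. The variables
$$\|\mu-\mu'\|_1,\qquad\sum_i\sqrt{\mu_i\mu'_i},\qquad1-\|\mu\|_2^2$$
are almost surely positive for each $l\ge2$. By the law of large numbers they tend to positive constants as $l\to\infty$, so they are nondegenerate.

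Products preserve nondegeneracy. So do weighted averages whose weights are independent of the averaged variables. Indeed, suppose each variable is below $\varepsilon$ with probability at most $\varepsilon'$. Then those below $\varepsilon$ carry half the weight with probability at most $2\varepsilon'$.

The triangle inequality gives
$$2a\ge\sum_{z\ne z'}q_zq_{z'}\|A_z-A_{z'}\|_1,\qquad2b\ge\sum_x\sum_{z\ne z'}\frac{p(x,z)p(x,z')}{p_x}\|R_{xz}-R_{xz'}\|_1 .$$
The first set of weights is independent of $A$ and has total $1-\|q\|_2^2$. The second is independent of $R$. By the Cauchy–Schwarz inequality, its total is at least
$$\sum_{z\neq z'}q_zq_{z'}\Big(\sum_x\sqrt{p(x|z)p(x|z')}\Big)^2 .$$
Both totals are nondegenerate, and hence so are $a$ and $b$. ∎

**Corollary 3.** We have two expressions for the difference:
$$r_x-p(Y|do(x))=\sum_z(w_{xz}-q_z)R_{xz}=\sum_zq_z(r_x-R_{xz}).$$
The first gives $\mathrm{Bias}\le a$. Since $\eta q_z\le w_{xz}$, the second gives $\eta\,\mathrm{Bias}\le b$. Therefore
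$$\eta\,\mathrm{Bias}^2\le ab.\tag{14}$$
Now apply Theorem 3. ∎

### A.8 Proof of Theorem 5

**Item 1.** The set $\mathcal O$ is nonempty because $N>m$. Condition on $p(X)$ and on the sampled values of $X$. This fixes $\mathcal O$ and $\hat d$, and it leaves the rows exchangeable. So the bits $(\hat h_x)_{x\in\mathcal O}$ are exchangeable. Since $\sum_x\hat d_x=0$, the computation of Section A.4 bounds the conditional second moment of $\hat T$ by $\|\hat d\|_2^2$. Apply Markov's inequality.

**Item 2.** Here constants may depend on $K$ and $\delta$. Let $\tilde p_x=N_x/N$. The binomial moments give
$$\mathbb E\|\tilde p-p\|_2^2\le\frac1N,\qquad\mathbb E\sum_x\tilde p_x^4\le\frac C{N^4}\sum_x\big(Np_x+(Np_x)^4\big)\le\frac C{m^3}.$$
So with probability at least $1-\delta/2$, both $\|\tilde p-p\|_2\le C/\sqrt N$ and $\sum_x\tilde p_x^4\le C/m^3$ hold. We work on this event.

At most $m\le N/2$ samples are discarded. Hence $\hat p\le2\tilde p$, and
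$$\|\hat p-\tilde p\|_2\le\frac{\sqrt m}N+\frac{2m}N\|\tilde p\|_2 .$$
By the inequalities of Section A.1, the vectors $p$, $\tilde p$ and $\hat p$ all have Euclidean norm at most $C/\sqrt m$, and $\|\hat d\|_2\le Cm^{-3/2}$. It follows that $\|\hat p-p\|_2\le C/\sqrt N$, and
$$\|\hat d-d\|_1\le2\sum_x|\hat p_x^2-p_x^2|+\|p\|_2^2\,\|\hat p-p\|_1\le\frac C{\sqrt{mN}} .$$

Given the sampled values of $X$, the $\hat h_x$ are independent bits with means $h_x$. By Chebyshev's inequality, $|\hat T-\sum_x\hat d_xh_x|\le\|\hat d\|_2/\sqrt\delta$ except with probability $\delta/4$. Finally, $|\sum_x\hat d_xh_x-T|\le\|\hat d-d\|_1$. Adding these bounds proves item 2.

**Item 3.** Suppose $ab\ge\gamma$ and $F_X\le K$. Outside an event of probability $2\delta$, both the bound of item 2 and the bound $m|T|\ge c_0\delta^{20}\gamma^4/(ns^3)$ of Theorem 3 hold. The hypotheses give
$$\sqrt{m/N}+1/\sqrt m\le\frac2{\sqrt{C'}\,ns^3}.$$
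For $C'$ large enough, it follows that $|\hat T|>\|\hat d\|_2/\sqrt\delta$, and the algorithm rejects. ∎
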